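# A short proof of the least upper bound of the truncation error of QR decomposition with pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A\in\mathbb R^{m\times n}$ with $m\ge n>k\ge 1$. Kawamura and Suda showed that, in exact arithmetic, the 2-norm error left by $k$ steps of QR decomposition with greedy column pivoting is at most $\sqrt{\frac{4^k-1}{3}(n-k)+1}$ times that of the rank-$k$ truncated singular value decomposition (SVD), and that this factor is optimal. We give a short, self-contained proof of both statements. The upper bound follows from one matrix identity and one back substitution. The same argument bounds every singular value of the error and gives the same optimal factor for the Frobenius norm.

**Keywords** Error analysis · Pivoting · QR decomposition · Singular values

**Mathematics Subject Classification** 65F55 · 15A45

## 1 Introduction

### 1.1 Low-rank approximation

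A rank-$k$ approximation replaces a matrix $A\in\mathbb R^{m\times n}$ by a matrix of rank at most $k$. Throughout, $m\ge n>k\ge1$, arithmetic is exact, and vector norms are Euclidean. Write $\sigma_1(A)\ge\dots\ge\sigma_n(A)$ for the singular values. By the Eckart–Young theorem [6], the smallest possible error in the 2-norm is

$$\mathrm{SVD}_k(A)=\min_{\operatorname{rank}(B)\le k}\|A-B\|_2=\sigma_{k+1}(A).$$

A cheaper approximation comes from QR decomposition with pivoting, or pivoted QR [1]. At each step, it selects a remaining column farthest from the span of the columns already selected. The outcome is a factorization

$$A\Pi=QR,\qquad R=(r_{ij})=\begin{pmatrix}R_1&R_2\\O&R_3\end{pmatrix},\qquad R_1\in\mathbb R^{k\times k},$$

where $\Pi$ is a permutation matrix, $Q^TQ=I_n$, and $R\in\mathbb R^{n\times n}$ is upper triangular. In particular, $R$ and $A$ have the same singular values. However ties are broken, the first $k$ selections give

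$$\sum_{l=i}^{n}r_{lj}^2\le r_{ii}^2\qquad(1\le i\le k,\ \ i<j\le n).\tag{1}$$

Replacing $R_3$ by zero yields a rank-$k$ approximation of $A$, whose truncation error is

$$\mathrm{pivotQR}_k(A)=\|R_3\|_2 .$$

We use the abbreviations

$$p=n-k,\qquad \gamma=\sqrt{\frac{4^k-1}{3}\,p+1}.$$

### 1.2 Truncation error of pivoted QR

Kahan's example of 1966 [10] shows that this error can exceed $\mathrm{SVD}_k(A)$ by an exponentially large factor. In 1968, Faddeev, Kublanovskaya and Faddeeva [4] bounded the factor for $k=n-1$. In 1990, Higham [8] proved, in the equivalent setting of Cholesky decomposition with complete pivoting, that

$$\|R_1^{-1}R_2\|_2^2\le\frac{4^k-1}{3}\,p$$

when $R_1$ is nonsingular. In 1996, Gu and Eisenstat [7, Theorem 7.2] obtained

$$\sigma_t(R_3)\le 2^k\sqrt p\;\sigma_{k+t}(A)\qquad(t=1,\dots,p),$$

which is the estimate quoted in recent work such as [2, 5]. A further bound, with sharp or asymptotically sharp examples, was given by Engler [3] in 1997.

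The least upper bound of $\mathrm{pivotQR}_k(A)/\mathrm{SVD}_k(A)$ was found by Kawamura [11] for $k=n-1$. In 2021, Kawamura and Suda [12] proved that it equals $\gamma$ for every $k$. Theirs is the only proof of the general statement known to us. Its upper bound uses seven lemmas on least squares residuals, an inequality for the distances from each column to the span of the others, a theorem of Hong and Pan [9], and a reduction to a matrix with $k+1$ columns.

The proof below works directly with $R$ and needs none of these. It combines two known devices. One is to make $R$ block diagonal by a multiplication on the right and then compare singular values, as in [7]. The other is the doubling estimate for back substitution, which goes back to [4] and also appears in [8, 12]. Our contribution is to choose the multiplier so that a single back substitution gives exactly $\gamma$. For the lower bound, we simplify the example of [12].

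## 2 Preliminaries

We need only two textbook properties of singular values.

**Lemma 1** *Let $M,X\in\mathbb R^{n\times n}$.*

(a) *$\sigma_i(MX)\le\sigma_i(M)\|X\|_2$ for $i=1,\dots,n$.*

(b) *If $M$ has rank $r\ge1$ and $x$ is orthogonal to the null space of $M$, then $\|Mx\|\ge\sigma_r(M)\|x\|$.*

*Proof* For (a), choose $B$ of rank less than $i$ with $\|M-B\|_2=\sigma_i(M)$. Then $BX$ has rank less than $i$, and $\|MX-BX\|_2\le\sigma_i(M)\|X\|_2$. For (b), expand $x$ in the first $r$ right singular vectors of $M$. □

## 3 Evaluation from above

The case $t=1$ of the following proposition is the required upper bound.

**Proposition 1** *If $R$ satisfies* (1)*, then*

$$\sigma_t(R_3)\le\gamma\,\sigma_{k+t}(A)\qquad(t=1,\dots,p).$$

*Proof* Put $\rho=\sigma_t(R_3)$. We may assume $\rho>0$. Let $b_1,\dots,b_k$ be the rows of the $k\times n$ matrix $(\rho I_k\ \ {-R_2})$. Since $\rho\le\|R_3\|_F$, summing (1) over $j=k+1,\dots,n$ gives

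$$\|b_i\|^2=\rho^2+\sum_{j>k}r_{ij}^2\le\sum_{j>k}\Big(r_{ij}^2+\sum_{l>k}r_{lj}^2\Big)\le p\,r_{ii}^2\qquad(i=1,\dots,k).\tag{2}$$

Hence $r_{11},\dots,r_{kk}$ are nonzero, and we can define

$$X=\begin{pmatrix}\rho R_1^{-1}&-R_1^{-1}R_2\\O&I_p\end{pmatrix},\qquad\text{so that}\qquad RX=\begin{pmatrix}\rho I_k&O\\O&R_3\end{pmatrix}.$$

The singular values of $RX$ are those of $R_3$ together with $k$ further copies of $\rho$. Lemma 1(a) therefore gives

$$\rho=\sigma_{k+t}(RX)\le\|X\|_2\,\sigma_{k+t}(A).\tag{3}$$

It remains to show that $\|X\|_2\le\gamma$. The first $k$ rows $g_1,\dots,g_k$ of $X$ satisfy

$$r_{ii}\,g_i=b_i-\sum_{j=i+1}^k r_{ij}\,g_j .$$

We have $\|b_i\|\le\sqrt p\,|r_{ii}|$ by (2) and $|r_{ij}|\le|r_{ii}|$ by (1), so

$$\|g_i\|\le\sqrt p+\sum_{j=i+1}^k\|g_j\|.$$

Induction on $i=k,k-1,\dots,1$ yields $\|g_i\|\le2^{k-i}\sqrt p$. Thus, for every unit vector $u$,

$$\|Xu\|^2\le\sum_{i=1}^k\|g_i\|^2+1\le p\sum_{i=1}^k4^{k-i}+1=\gamma^2.\qquad\square$$

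The exact constant comes from (2), where $\rho$ and the $i$th row of $R_2$ are bounded together by the same pivot. Estimating the blocks $\rho R_1^{-1}$ and $R_1^{-1}R_2$ separately in this way would double the term $\frac{4^k-1}{3}p$.

## 4 Evaluation from below

We use the extended Kahan matrix and the test vector of [12, Proposition 3], with $1-h$ in place of $\sqrt{1-h^2}$. This change reduces the check of (1) to a telescoping sum and removes all ties from the first $k$ steps.

**Proposition 2** *For $0<h<1$, define $R_h=(r_{ij})\in\mathbb R^{n\times n}$ by*

$$r_{ij}=\begin{cases}h^i&(i=j\le k),\\-(1-h)h^i&(i\le k,\ j>i),\\h^{k+1}&(i=k+1\le j),\\0&(\text{otherwise}),\end{cases}$$

*and let $A_h\in\mathbb R^{m\times n}$ be $R_h$ with $m-n$ zero rows appended. Then, under any tie-breaking rule,*

$$\lim_{h\to0}\frac{\mathrm{pivotQR}_k(A_h)}{\mathrm{SVD}_k(A_h)}=\gamma .$$

*Proof* Let $i\le k$, $j>i$ and $s=\min(j,k+1)$. Then

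$$\sum_{l=i}^n|r_{lj}|=(h^i-h^{i+1})+\dots+(h^{s-1}-h^s)+h^s=r_{ii}.$$

At least two terms are nonzero, so (1) holds strictly. Pivoted QR therefore selects columns $1,\dots,k$ in this order, and later exchanges do not affect the error. The trailing block of $R_h$ has the single nonzero row $h^{k+1}(1,\dots,1)$, whence

$$\mathrm{pivotQR}_k(A_h)=h^{k+1}\sqrt p .$$

Define $x\in\mathbb R^n$ by $x_j=1$ for $j>k$ and

$$x_i=(1-h)\sum_{j>i}x_j=p(1-h)(2-h)^{k-i}\qquad(i=k,k-1,\dots,1).$$

Only the $(k+1)$st entry of $R_hx$ is nonzero, and it equals $ph^{k+1}$.

The first $k+1$ columns of $R_h$ are independent and the last $p$ are equal. So $R_h$ has rank $k+1$, and its null space consists of the vectors whose first $k$ entries vanish and whose last $p$ entries sum to zero. Since $x$ is orthogonal to these vectors, Lemma 1(b) gives

$$0<\mathrm{SVD}_k(A_h)\le\frac{ph^{k+1}}{\|x\|}.$$

Consequently,

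$$\frac{\mathrm{pivotQR}_k(A_h)}{\mathrm{SVD}_k(A_h)}\ge\frac{\|x\|}{\sqrt p}=\sqrt{p(1-h)^2\sum_{i=1}^k(2-h)^{2(k-i)}+1}\ \xrightarrow{h\to0}\ \gamma .$$

By Proposition 1, the ratio never exceeds $\gamma$. □

## 5 Conclusion

Propositions 1 and 2 together prove the main theorem of Kawamura and Suda [12, Theorem 4].

**Theorem 1** *Let $m\ge n>k\ge1$, and let ties in the pivoting be broken arbitrarily. Every $A\in\mathbb R^{m\times n}$ satisfies*

$$\mathrm{pivotQR}_k(A)\le\sqrt{\frac{4^k-1}{3}(n-k)+1}\;\,\mathrm{SVD}_k(A).$$

*For each real $c<\sqrt{\frac{4^k-1}{3}(n-k)+1}$, some $A\in\mathbb R^{m\times n}$ satisfies*

$$\mathrm{pivotQR}_k(A)>c\,\mathrm{SVD}_k(A).\qquad\square$$

They also settle the case of the Frobenius norm.

**Corollary 1** *Under the same assumptions,*

$$\|R_3\|_F\le\gamma\Big(\sum_{i>k}\sigma_i(A)^2\Big)^{1/2},$$

*and no smaller factor is valid for all $A\in\mathbb R^{m\times n}$.*

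*Proof* Square the inequalities of Proposition 1 and sum over $t$. The matrix $A_h$ has rank $k+1$ and its block $R_3$ has rank one, so its error ratio is the same in the Frobenius norm as in the 2-norm. Proposition 2 then gives optimality. □

## 6 Future work

Kawamura and Suda ask which restrictions on $A$ lead to a much smaller factor. Inequality (3) holds for any column order with $R_1$ nonsingular, and it shows that a bound on $\|X\|_2$ suffices. It would be useful to identify natural classes of matrices for which greedy pivoting keeps this norm polynomial in $k$ and $n$.
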